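# NON-NEGATIVE SOURCE SEPARATION: A DIRECT PROOF OF THE UNIQUENESS CONDITIONS FOR TWO SOURCES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Moussaoui, Brie and Idier showed that an exact non-negative mixture of two sources has a unique decomposition precisely when both factors contain a $2\times2$ positive diagonal submatrix, up to ordering. We prove this in two short paragraphs, with no rank argument, normalization, matrix inversion or perturbation. For necessity, we exhibit a solution whose source matrix has the required zeros. For sufficiency, we read every solution off the data. For any number of sources, the known necessary condition on pairs of sources follows. The stronger form in which those authors printed that condition is shown to be false for three or more sources.

## 1. INTRODUCTION

Consider $m$ observations, of $n$ samples each, obtained by mixing $p$ sources:

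$$X=AS=\sum_{j=1}^p \boldsymbol a_j\boldsymbol s_j^T,\qquad A\ge0,\quad S\ge0. \tag{1}$$

The mixing profiles $\boldsymbol a_j$ are the columns of the $(m\times p)$ matrix $A$, and the sources $\boldsymbol s_j^T$ are the rows of the $(p\times n)$ matrix $S$. The question is whether $X$ determines them.

The main theorem of Moussaoui, Brie and Idier [1, Prop. 1] settles this question for $p=2$. Their proof parametrizes the solutions by a matrix $T$, inverts $T$ and solves four families of inequalities. A second proof normalizes data of rank two and translates the problem into one about nested segments [2], [3, Secs. 2–3]. The shortest proof known to us combines two standard arguments:

- For necessity, one subtracts a small multiple of one source from the other, and then checks that the resulting solution is really different [1, 4, 5], [3, Thm. 2].
- For sufficiency, one deduces from the rank of $X$ that every solution has the form $(AT^{-1},TS)$, and shows that $T\ge0$ and $T^{-1}\ge0$. One then applies the lemma that such a $T$ is a scaled permutation matrix.

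The proof given here removes most of these steps. Its necessity part has no small parameter to choose and no two solutions to tell apart. Its sufficiency part is the familiar zero-pattern proof of the last lemma (a "fooling set" argument), applied directly to $X$, so that the rank argument and $T$ both disappear.

The theorem is not new, and neither are the ingredients. Factoring through two extreme columns is the classical way of showing that rank-two data *have* a non-negative factorization [6, 7]; it is applied to both rows and columns in [8]. Closest to our use of it is a remark of Gillis [9, Sec. 2], who compares the solutions $XI$ and $IX$ of an invertible $3\times3$ matrix. He also obtains uniqueness from a diagonal submatrix of $X$, by means of nested polytopes.

Section 2 fixes the definitions. Section 3 proves the theorem and, for data of rank two, recovers the range of solutions found in [1]. Section 4 deals with more than two sources.

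## 2. PROBLEM STATEMENT

The number $p$ is fixed, and a factorization (1) is given. Unless otherwise stated, nothing is assumed about the ranks of $A$, $S$ or $X$.

### 2.1. Scale and Ordering Indeterminacies

The sum (1) is unchanged if its terms are renumbered, or if $(\boldsymbol a_j,\boldsymbol s_j)$ is replaced by $(\boldsymbol a_j/\lambda_j,\lambda_j\boldsymbol s_j)$ with $\lambda_j>0$. Two factorizations related by these operations are called *equivalent*.

### 2.2. Definitions

**Definition 1** *An admissible solution is a pair of non-negative matrices $(\tilde A,\tilde S)$, of sizes $(m\times p)$ and $(p\times n)$, whose product is $X$. The solution is unique if all admissible solutions are equivalent.*

**Definition 2** *The matrix $S$ is separable if $p$ of its columns, suitably ordered, form a diagonal matrix with positive diagonal. The matrix $A$ is separable if $p$ of its rows do.*

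The term comes from [10]. Rescaling or renumbering the sources preserves the separability of each factor.

**Remark 1** Definition 1 allows null sources, as does the corresponding definition in [1]. For $n\ge2$, forbidding them would not change the notion of uniqueness. Indeed, if a solution has null sources, their mixing profiles can be set to zero and these sources chosen freely. This gives infinitely many inequivalent solutions without null sources.

## 3. CASE OF TWO SOURCES

### 3.1. Uniqueness Conditions

**Proposition 1** *Let $p=2$. The solution of (1) is unique if and only if $A$ and $S$ are both separable, that is, if and only if there are indices $k_1\ne k_2$ and $\ell_1\ne\ell_2$ with*

$$s_{1k_1}=0\ne s_{2k_1},\quad s_{2k_2}=0\ne s_{1k_2},\quad a_{\ell_11}=0\ne a_{\ell_12},\quad a_{\ell_22}=0\ne a_{\ell_21}. \tag{2}$$

**Proof 1** *Necessity.* Let $n\ge2$. The columns of $S$ lie in a quadrant of the plane. Sort the non-zero ones by polar angle, and let the $(2\times2)$ matrix $C$ consist of the first and the last. (If fewer than two are non-zero, complete $C$ with null columns of $S$.) Every column of $S$ is a non-negative combination of these two. Hence $S=CV$, where $V\ge0$ has the identity matrix in the two chosen columns. Now $(AC,V)$ is an admissible solution and $V$ is separable. By uniqueness, $S$ is separable. The same argument applied to $X^T=S^TA^T$ shows that $A$ is separable. (The case $n=1$, and likewise $m=1$, cannot occur: the mixing matrix $[X\ \ 0]$ would admit the inequivalent source matrices $[1\ \ 0]^T$ and $[1\ \ 1]^T$.)

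*Sufficiency.* This part holds for every $p$. Order the observations and the samples so that the leading $(p\times p)$ blocks of $A$ and $S$, hence that of $X$, are positive diagonal. Let $(\tilde A,\tilde S)$ be admissible. For each $j\le p$, since $x_{jj}>0$, there is an index $\pi(j)$ with $\tilde a_{j\pi(j)}\,\tilde s_{\pi(j)j}>0$. For every other $i\le p$, the equalities $x_{ij}=x_{ji}=0$ force

$$\tilde a_{i\pi(j)}=\tilde s_{\pi(j)i}=0. \tag{3}$$

In particular $\pi(i)\ne\pi(j)$, so the sources of $(\tilde A,\tilde S)$ can be renumbered to make $\pi(j)=j$. By (3), the leading blocks of $\tilde A$ and $\tilde S$ are then diagonal. Row $j$ and column $j$ of $X$ therefore read

$$\tilde a_{jj}\,\tilde{\boldsymbol s}_j=a_{jj}\,\boldsymbol s_j,\qquad \tilde s_{jj}\,\tilde{\boldsymbol a}_j=s_{jj}\,\boldsymbol a_j. \tag{4}$$

Thus $\tilde{\boldsymbol s}_j=\lambda_j\boldsymbol s_j$ and $\tilde{\boldsymbol a}_j=\boldsymbol a_j/\lambda_j$, with $\lambda_j=a_{jj}/\tilde a_{jj}=\tilde s_{jj}/s_{jj}>0$. ∎

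### 3.2. Range of Admissible Solutions

In [1], Proposition 1 is deduced from a description of all the solutions. Proof 1 does not need this description, but we derive it for completeness. The argument is essentially that of Lawton and Sylvestre [2].

In this subsection $X$ has rank two, and every source is scaled to have unit sum. Put $\boldsymbol s(t)=(1-t)\boldsymbol s_1+t\boldsymbol s_2$. Coordinate by coordinate, $\boldsymbol s(t)\ge0$ means $\alpha_{\min}\le t\le1-\beta_{\min}$, where

$$\alpha_{\min}=-\min_{k:\,s_{2k}>s_{1k}}\frac{s_{1k}}{s_{2k}-s_{1k}},\qquad \beta_{\min}=-\min_{k:\,s_{1k}>s_{2k}}\frac{s_{2k}}{s_{1k}-s_{2k}}. \tag{5}$$

Each non-zero row $\ell$ of $X$ is a positive multiple of $\boldsymbol s(t_\ell)^T$, with $t_\ell=a_{\ell2}/(a_{\ell1}+a_{\ell2})$. Taking minima over these rows, set

$$\alpha_{\max}=\min_\ell t_\ell,\qquad \beta_{\max}=\min_\ell\,(1-t_\ell). \tag{6}$$

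The sources of any solution form a basis of the row space of $X$. Up to order, they are therefore $\boldsymbol s(\alpha)$ and $\boldsymbol s(1-\beta)$ with $\alpha<1-\beta$. Such a basis determines the mixing coefficients, and these are non-negative exactly when every $t_\ell$ lies in $[\alpha,1-\beta]$. Admissibility thus amounts to

$$\alpha_{\min}\le\alpha\le\alpha_{\max}<1-\beta_{\max}\le1-\beta\le1-\beta_{\min}. \tag{7}$$

The middle inequality always holds, because $X$ has rank two. This gives the rectangle $[\alpha_{\min},\alpha_{\max}]\times[\beta_{\min},\beta_{\max}]$ of [1, (14)–(18)].

### 3.3. Numerical Example

Take

$$A=\begin{bmatrix}1&0\\1&1\\0&1\end{bmatrix},\qquad S=\frac16\begin{bmatrix}3&2&1\\1&2&3\end{bmatrix}=\underbrace{\frac16\begin{bmatrix}3&1\\1&3\end{bmatrix}}_{C}\;\underbrace{\begin{bmatrix}1&1/2&0\\0&1/2&1\end{bmatrix}}_{V}. \tag{8}$$

The matrix $V$ is separable and $S$ is not, so $(AC,V)$ is a second solution. The full range is $-1/2\le\alpha,\beta\le0$. The given solution is the corner $(0,0)$ of this square. After scaling, the solution built in Proof 1 is the opposite corner.

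## 4. CASE OF MORE THAN TWO SOURCES

The known necessary condition for $p$ sources needs no further construction.

**Proposition 2** *Let $p\ge2$. If the solution of (1) is unique, then for every $i\ne j$ there are indices $k$ and $\ell$, depending on $(i,j)$, such that*

$$s_{ik}=0\ne s_{jk}\qquad\text{and}\qquad a_{\ell i}=0\ne a_{\ell j}. \tag{9}$$

**Proof 2** Take any two-source admissible solution for $Y=\boldsymbol a_i\boldsymbol s_i^T+\boldsymbol a_j\boldsymbol s_j^T$, and append the other $p-2$ pairs $(\boldsymbol a_h,\boldsymbol s_h)$. The result is admissible for $X$. Up to scale, it therefore has the same pairs as $(A,S)$, counted with multiplicity. Removing the $p-2$ common pairs shows that the solution for $Y$ is unique. Proposition 1 applied to $Y$ gives (9). ∎

The statement printed as Proposition 2 in [1] is stronger. It asks, for each $i$, for a single sample at which source $i$ vanishes and *all* the other sources are non-zero, and similarly for $A$. **That statement is false for every $p\ge3$.** Take $A=S=I_p$. The solution is unique by the sufficiency part of Proof 1, yet $p-1\ge2$ sources vanish at every sample.

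The argument in [1] treats one pair $(i,j)$ at a time, and (9) is the form found in the later literature [3–5]. The two forms agree when $p=2$. More generally, they agree whenever each non-zero column of $S$ and each non-zero row of $A$ has at most one zero entry.

**Remark 2** Proof 1 uses $p=2$ only to find the columns of $C$. For any $p$, suppose that $p$ columns of $S$ generate all its columns by non-negative combinations, and that $p$ rows of $A$ likewise generate all its rows. The same proof then shows that the solution is unique if and only if both factors are separable. For example, let $A=I_3$, and let the $(3\times3)$ matrix $S$ have zeros on the diagonal and ones elsewhere. Condition (9) holds, but the solution is not unique (compare [9, Sec. 2]).

## 5. CONCLUSION

The two-source theorem of [1] rests on two observations. When there are at least two samples, some solution has a separable source matrix, so a unique solution must have one; by symmetry, the same goes for the mixing matrix. Conversely, when both factors are separable, the zeros of the data force every solution to consist of the same rows and columns of $X$, up to scale. The second observation holds for any number of sources. The first depends on the fact that a finite set of vectors in a quadrant is generated by two of its members. This fact has no analogue in higher dimensions, where the pairwise condition (9) remains necessary but is no longer sufficient.
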